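# One Hitting Time Suffices for Model-Free Robust Reinforcement Learning under Every f-Divergence, but Not under Wasserstein Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust reinforcement learning without a stored model, from one trajectory that may mix slowly. The sharpest existing guarantee covers only total variation (TV) uncertainty and pays the cost of mixing once for every step of the effective horizon $H=1/(1-\gamma)$. We show that whether this repeated cost is avoidable depends on the uncertainty set.

For every $f$-divergence and every radius, we give an algorithm that stores $O(SA)$ numbers and finds an entrywise $\varepsilon$-approximation of the optimal robust Q-function from

$$\frac{H\,N_f(\varepsilon/6H^2)}{\mu_{\min}}+t_{\rm hit}$$

samples, up to logarithmic factors. Here $N_f$ is the statistical cost of one robust expectation, $\mu_{\min}$ is the smallest stationary probability, and $t_{\rm hit}$ is the maximal hitting time of the trajectory. For TV balls of radius $\sigma$, variance reduction improves the first term to $H^2/(\mu_{\min}\varepsilon^2\max\{1-\gamma,\sigma\})$, and both terms are then minimax optimal.

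For Wasserstein balls no such theorem holds. There are instances on which a model-based learner needs $O(t_{\rm hit})$ samples, while every learner with $\widetilde O(SA)$ bits of memory needs $\widetilde\Omega(H^{1/3}t_{\rm hit})$.

## 1 Introduction

Robust Markov decision processes (RMDPs) evaluate a policy against the worst transition kernel near a nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). Most of their statistical theory assumes a simulator and enough memory to hold an estimated kernel. Jiao and Li (2026) removed both assumptions for TV balls. Their algorithm reads one trajectory, stores $O(SA)$ numbers, and uses

$$\widetilde O\Big(\frac{H^3h}{\mu_{\min}\varepsilon^2}+\frac{H\,t_{\rm mix}}{\mu_{\min}}\Big)\ \text{samples},\qquad h:=\frac1{1-\gamma(1-\sigma)}\asymp\frac1{\max\{1-\gamma,\sigma\}},\tag{1}$$

where $t_{\rm mix}$ is the mixing time. They ask whether the first term can be made optimal and whether other uncertainty sets can be handled.

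The second term raises a further question. A model-based learner only needs enough visits to each state-action pair, in any order. The bound (1) instead charges for about $H$ successive sweeps of the state space.

> For which uncertainty sets can a model-free learner pay for the exploration of a slow trajectory only once?

### 1.1 Challenges

For ordinary MDPs, Peng (2026a,b) recently showed that one additive hitting-time term suffices. Robustness adds three obstacles.

First, errors propagate through a worst-case kernel that depends on the data, and this kernel can favor the successors whose estimates are most out of date. We therefore control exponentially many dependency paths at once. A union bound over these paths would bring back the factor $H$.

Second, a robust expectation is nonlinear in the kernel. Jiao and Li freeze the value function while estimating it. Each freeze costs a full sweep, so we must compute the expectation in constant memory while the value function changes.

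Third, the adversary may create transitions that the nominal trajectory never makes. For an $f$-divergence, these enter the Bellman equation through the single number $\min_sV(s)$. For Wasserstein balls they can encode a long computation.

### 1.2 Contributions

- **Every divergence (Theorem 1).** One algorithm handles all $f$-divergence balls with $O(SA)$ memory and an additive cost $\widetilde O(t_{\rm hit})$. It needs no smoothness, small radius, reversibility or minimum transition probability. It does not use the values of $\mu_{\min}$ or $t_{\rm hit}$.
- **Optimality for TV (Theorem 2, Proposition 2).** A variance-reduced version uses $\widetilde O(H^2h/(\mu_{\min}\varepsilon^2)+t_{\rm hit})$ samples. Up to logarithms, this improves each term of (1) by a factor of at least $H$, and neither term can be improved further.
- **Impossibility for Wasserstein (Theorem 3).** A learner with $S^{2-\Omega(1)}$ bits can need polynomially many hitting times, even under a stationary behavior policy.

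The main new tool is a local-time inequality that holds for all sequences of state-action pairs simultaneously (Lemma 1).

### 1.3 Related Works

| Work | Uncertainty set | Sample complexity on one trajectory |
|---|---|---|
| Li et al. (2021) | none | $H^3/(\mu_{\min}\varepsilon^2)+Ht_{\rm mix}/\mu_{\min}$ |
| Yang et al. (2023) | $\chi^2$ | $H^9(H^6+t_{\rm mix}^3)/(\mu_{\min}^9\varepsilon^3)$ |
| Jiao and Li (2026) | TV | $H^3h/(\mu_{\min}\varepsilon^2)+Ht_{\rm mix}/\mu_{\min}$ |
| **Theorem 1** | any $f$-divergence | $HN_f(\varepsilon/6H^2)/\mu_{\min}+t_{\rm hit}$ |
| **Theorem 1** | $\chi^2$ | $(1+\sigma)H^5/(\mu_{\min}\varepsilon^2)+t_{\rm hit}$ |
| **Theorem 2** | TV | $H^2h/(\mu_{\min}\varepsilon^2)+t_{\rm hit}$ |
| **Theorem 3** | Wasserstein | at least $H^{1/3}t_{\rm hit}$ in the worst case |

*Table 1: Model-free results, up to logarithmic factors.*

Besides Jiao and Li (2026), the closest works are those of Peng on TD learning (2026a) and Q-learning (2026b). The first bounds successive relocation costs by a single hitting time, using a reversal identity. Lemma 2 has the same telescoping structure. Both papers concern non-robust MDPs.

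With a simulator, Shi et al. (2023) studied the minimax rates for TV and $\chi^2$ balls. The KL guarantees of Wang et al. (2024) and Wang et al. (2026) depend on the smallest transition probability. Chen et al. (2026) settled the model-free rate for ordinary MDPs. On a trajectory, Liang et al. (2024) proved asymptotic convergence for Cressie–Read balls, and Wang and Zhang (2026) analyzed a small-radius approximation.

We borrow several tools:

- Comparing local times in the commute metric is classical (Kahn et al., 2000; Ding et al., 2012).
- The Hellinger modulus is from Donoho and Liu (1991), and the cutting-plane argument is from Nemirovski and Yudin (1983).
- Variance reduction and the total-variance bound follow Sidford et al. (2018), Wainwright (2019) and Azar et al. (2013).
- The lower bound combines a refereed game (Feige and Kilian, 1997) with pointer chasing (Nisan and Wigderson, 1993). Lemma 6 adapts the way Yehudayoff (2020) avoids the loss from Pinsker's inequality.

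**Notation and paper organization.** The symbols $c,C,\lesssim,\asymp$ refer to universal constants, and $\widetilde O,\widetilde\Omega$ hide logarithmic factors. For any table $Q$ we write $V(s)=\max_aQ(s,a)$, with matching decorations. Sections 2–4 give the setting, algorithm and results, Section 5 proves Theorem 1, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Problem formulation

**Robust MDPs.** There are $S$ states, $A$ actions, a discount factor $\gamma\in(0,1)$ and a known reward $r\in[0,1]$. We write $x=(s,a)$ for a pair and $P_x$ for its unknown nominal next-state law.

Let $f:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite near $1$, with $f(1)=0$. Put $f_\infty=\lim_{t\to\infty}f(t)/t$ and

$$D_f(P'\|P)=\sum_{P(s)>0}P(s)f\Big(\frac{P'(s)}{P(s)}\Big)+f_\infty\sum_{P(s)=0}P'(s),$$

with $\infty\cdot0=0$. For a radius $\sigma>0$, the optimal robust Q-function is the unique solution of

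$$Q^\star(x)=r(x)+\gamma\inf\{P'V^\star:D_f(P'\|P_x)\le\sigma\}.$$

Its entries lie in $[0,H]$.

**Sampling mechanism.** A stationary behavior policy generates $x_0,x_1,\dots$ under the nominal kernel, from an arbitrary start.

**Assumption 1.** The chain $(x_t)$ is irreducible on $\mathcal S\times\mathcal A$.

Let $\mathsf P$ be its kernel, $\mu$ its stationary law, and $\mu_{\min}=\min_x\mu(x)$. Define

$$T_y=\min\{t\ge0:x_t=y\},\qquad \mathrm{hit}(x,y)=\mathbb E_xT_y,\qquad t_{\rm hit}=1+\max_{x,y}\mathrm{hit}(x,y).$$

For aperiodic chains, $\mu(y)\mathrm{hit}(x,y)=\sum_t(\mathsf P^t(y,y)-\mathsf P^t(x,y))\le2t_{\rm mix}$, so $t_{\rm hit}\lesssim t_{\rm mix}/\mu_{\min}$.

**One robust expectation.** Let $X\ge0$ take values $X_i$ on a finite probability space with weights $p_i>0$. Define

$$\rho(X)=\inf\Big\{\sum_ip_it_iX_i:\ t_i,q\ge0,\ \sum_ip_it_i+q=1,\ \sum_ip_if(t_i)+qf_\infty\le\sigma\Big\}.$$

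The mass $q$ goes to a new point of value $0$. The functional $\rho$ is positively homogeneous, and by Jensen's inequality it depends only on the law of $X$.

For a real variable $X$ and a *floor* $z$, put $\rho_z(X)=z+\rho((X-z)_+)$. This is the infimum of $\sum_ip_it_i\max\{X_i,z\}+qz$ over the same feasible set. Hence

$$X\le X'+e\ \text{ and }\ z\le z'+e\quad\Longrightarrow\quad\rho_z(X)\le\rho_{z'}(X')+e.\tag{2}$$

Let $z^\star=\min_sV^\star(s)$. Mass placed outside the nominal support is best placed on a minimizer of $V^\star$, and merging two points cannot increase $D_f$. Therefore

$$Q^\star(x)=r(x)+\gamma\rho_{z^\star}\big(V^\star(s')\big),\qquad s'\sim P_x.\tag{3}$$

Let $\mathrm{Hel}(X,X')$ be the Euclidean distance between the square roots of the two laws. Define $N_f(\alpha)$, which also depends on $\sigma$, as the least positive integer $N$ such that

$$\mathrm{Hel}^2(X,X')\le1/N\quad\Longrightarrow\quad|\rho(X)-\rho(X')|\le\alpha$$

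for all finitely valued $X,X'$ in $[0,1]$. By Le Cam's two-point method, estimating a single $\rho(X)$ within $\alpha/2$ takes $\Omega(N_f(\alpha)-1)$ independent samples in the worst case.

## 3 Algorithm

### 3.1 A streaming robust backup

For $\theta=(\eta,\lambda)$ in the open cone $\Omega=\{\lambda>0,\ \eta<\lambda f_\infty\}$ and for $v\ge0$, put

$$g_\theta(v)=\inf_{t\ge0}\{\eta+t(v-\eta)+\lambda(f(t)-\sigma)\}.$$

This is finite, concave in $\theta$, nondecreasing in $v$, and at most $v$. Slater's condition holds in the definition of $\rho$ at $t_i\equiv1$. Lagrangian duality therefore gives the standard formula (see Ben-Tal et al., 2013)

$$\rho(X)=\sup_{\theta\in\Omega}\mathbb E\,g_\theta(X).\tag{4}$$

Fix an accuracy $\alpha\in(0,1)$ and a block size $m$, and let

$$\Theta=\{\theta\in\Omega:g_\theta(0)>-2m\},\qquad J=\lceil8\log(13m/\alpha)\rceil.$$

The set $\Theta$ is open and convex. It is nonempty because $g_\theta(0)$ is positively homogeneous in $\theta$. It is bounded: taking $t=1$ bounds $\lambda$, and taking $t$ slightly above and below $1$ then bounds $\eta$.

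**Algorithm 1 (Backup).** The input is a stream of $J$ blocks, each of $m$ numbers in $[0,1]$.

1. Set $\widehat\rho=0$. Let $E\supseteq\Theta$ be an ellipse with at most four times the area of $\Theta$, which exists by John's theorem.
2. For each block, let $\theta$ be the center of $E$.
   - If $\theta\in\Theta$, accumulate the block average $\bar g$ of $g_\theta(v)$ and the block average $w$ of its supergradients in $\theta$. Set $\widehat\rho\leftarrow\max\{\widehat\rho,\bar g\}$. Keep the half-plane $\{\theta':\langle w,\theta'-\theta\rangle\ge0\}$, or any half-plane through $\theta$ if $w=0$.
   - Otherwise, ignore the block and keep a half-plane through $\theta$ that contains $\Theta$.
   - Replace $E$ by the smallest ellipse containing its kept half.
3. Return $\widehat\rho$.

### 3.2 Proposed algorithm

Given a budget $T$, an accuracy $\varepsilon$ and a failure probability $\delta$, set

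$$\iota=4\log\frac{2SAHT}{\varepsilon\delta},\qquad\alpha=\frac{\varepsilon}{6H^2},\qquad m=\lceil16\iota^2N_f(\alpha)\rceil.$$

Any upper bound on $N_f(\alpha)$ may be used in its place, here and in Theorem 1.

**Algorithm 2 (Robust Q-learning without global rounds).** Split the trajectory into $\lceil\log_2(1/\alpha)\rceil$ stages of equal length. Start with $[z_{\rm L},z_{\rm R}]=[0,H]$. In each stage:

1. Set $z=(z_{\rm L}+z_{\rm R})/2$ and $Q=0$. Start a separate copy of Backup at each pair.
2. On each transition $x\to s'$, feed $(V(s')-z)_+/H$ to the copy at $x$, using the current $V$. Whenever that copy returns $\widehat\rho$, set $Q(x)\leftarrow r(x)+\gamma(z+H\widehat\rho)$ and restart the copy.
3. At the end of the stage, set $z_{\rm L}\leftarrow z$ if $\min_sV(s)\ge z$, and $z_{\rm R}\leftarrow z$ otherwise.

The output $\widehat Q$ is the table of the last stage.

Since $g_\theta(v)\le v$, the table stays in $[0,H]$. Each pair stores a constant number of scalars. Within a stage, no pair waits for another.

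## 4 Main results

### 4.1 Every f-divergence

**Theorem 1.** *Let Assumption 1 hold, and fix any $f$ as in Section 2, any $\sigma>0$, and $\varepsilon,\delta\in(0,1)$. Algorithm 2 stores $O(SA)$ numbers. With probability at least $1-\delta$ it achieves $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$, provided that*

$$T\ge C\iota^9\Big(\frac{H\,N_f(\varepsilon/6H^2)}{\mu_{\min}}+t_{\rm hit}\Big).$$

The next proposition, proved in Appendix B, makes the first term explicit.

**Proposition 1.** *$N_f(\alpha)$ is always finite. It is at most $\lceil\alpha^{-2}\rceil$ for TV and Hellinger balls, $\lceil(1+\sqrt\sigma)^2\alpha^{-2}\rceil$ for $\chi^2$ balls, and $\lceil4e^{4\sigma/\alpha}\alpha^{-2}\rceil$ for KL balls.*

**The Markovian cost.** Outside the logarithms, the second term does not depend on the horizon, the accuracy or the uncertainty set. For a lazy random walk on a path with $A=O(1)$, it is of order $S^2$, whereas the second term of (1) is of order $HS^3$.

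**The statistical cost.** For $\chi^2$ balls with $\sigma\gtrsim1$, the number of samples per pair is within a factor $\widetilde O(H)$ of the simulator lower bound $\sigma H^4/\varepsilon^2$ of Shi et al. (2023). For KL balls, $N_f$ really is exponential, because the adversary can raise a probability $e^{-\sigma/(2\alpha)}$ to $2\alpha$.

### 4.2 Extension: minimax optimality for TV

**Theorem 2.** *Let Assumption 1 hold, and consider TV balls with $\sigma,\varepsilon,\delta\in(0,1)$. Algorithm 3 in Appendix C stores $O(SA)$ numbers. With probability at least $1-\delta$ it achieves $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$, provided that*

$$T\ge C\iota^7\Big(\frac{H^2h}{\mu_{\min}\varepsilon^2}+t_{\rm hit}\Big).$$

The matching lower bound, proved in Appendix D, allows unlimited memory.

**Proposition 2.** *Let $\gamma\ge1/2$, $\sigma\le1/2$, $\varepsilon\le1/60$, $u\in(0,1]$ and $t\ge4h/u$. There are two TV-robust MDPs with $\mu_{\min}\asymp u$ and $t_{\rm hit}\asymp t$ such that any learner that is $\varepsilon$-accurate with probability $3/4$ on both needs $T\gtrsim H^2h/(u\varepsilon^2)+t$.*

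### 4.3 Impossibility for Wasserstein balls

Now replace $D_f$ by the $1$-Wasserstein distance of a known metric on $\mathcal S$. An *$M$-bit learner* keeps at most $M$ bits between transitions and computes its output from them. It may use the clock, free randomness, unlimited computation, and every parameter except the kernel.

**Theorem 3.** *Let $\ell\ge6$ and $2\le K\le2^{\ell/2}$ be integers, let $H=36K\ell2^\ell$, and let $\Lambda\ge H^7$. There is a family of Wasserstein-robust MDPs, differing only in their nominal kernels, with $A=2$ and $H/2\le S\le H$. Under the uniform behavior policy each has $\mu_{\min}\gtrsim H^{-2}$ and $t_{\rm hit}\asymp\Lambda$. Moreover:*

1. *The plug-in estimator is $\frac14$-accurate with probability $3/4$ after $O(t_{\rm hit})$ samples.*
2. *If $M\le cS^2/(K^3\log^2S)$, every $M$-bit learner that is $\frac14$-accurate with probability $3/4$ on all members needs $T\gtrsim K\,t_{\rm hit}$.*

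The proof is in Appendix E. Taking $K$ as large as allowed, a learner with $S^{2-\beta}$ bits, $0<\beta\le1$, needs $\widetilde\Omega(H^{\beta/3})$ hitting times. One with $\widetilde O(SA)$ bits needs $\widetilde\Omega(H^{1/3})$. With $\Lambda=H^7$ all parameters are polynomial in $H$, so logarithmic factors cannot explain the gap.

Theorems 1 and 2 count stored numbers, as Jiao and Li do, while Theorem 3 counts bits. Algorithm 3 only forms averages, comparisons and clippings, and tolerates inverse-polynomial rounding, so logarithmic word length suffices for it. We do not track word length for general $f$.

## 5 Analysis

### 5.1 Notations

We analyze one stage at a time, conditionally on the past. Its times are relabeled $0,\dots,T_0-1$, where $T_0\le T$. For definitions, we let the trajectory continue forever. By the strong Markov property, the successors seen at consecutive visits to $x$ are i.i.d. with law $P_x$.

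The commute time $R(x,y)=\mathrm{hit}(x,y)+\mathrm{hit}(y,x)$ is a metric. The local time of $x$ in an interval $I$ is

$$L_I(x)=\frac{\#\{t\in I:x_t=x\}}{\mu(x)}.$$

### 5.2 Key lemmas

All five lemmas are proved in Appendix A. The first says that a target moving a short total distance cannot avoid the trajectory, even if it knows the trajectory in advance.

**Lemma 1.** *With probability at least $1-(SAT)^2e^{-\iota}$, the following holds for every $K$, all pairs $y_1,\dots,y_K$, and every partition of $[0,T_0)$ into consecutive, possibly empty, intervals $I_1,\dots,I_K$:*

$$\Big(\sum_kL_{I_k}(y_k)\Big)^{1/2}\ge\sqrt{T_0}-3\sqrt{2\iota t_{\rm hit}}-3\lceil\log_2K\rceil\Big(\iota\sum_{k\ge2}R(y_k,y_{k-1})\Big)^{1/2}.$$

After discarding a small fraction of successors, every dependency path is short in this metric.

**Lemma 2.** *For each $B\ge2$ there are deterministic sets $\mathcal G_x\subseteq\mathcal S$ with $P_x(\mathcal G_x)\ge1-1/B$ such that every sequence with $y_{k-1}\in\mathcal G_{y_k}\times\mathcal A$ for all $k$ satisfies*

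$$\sum_{k=2}^KR(y_k,y_{k-1})\le t_{\rm hit}+(7+2\log t_{\rm hit})\frac{KB}{\mu_{\min}}.$$

Now group the visits to each pair into consecutive *batches* of size $B$. Put $t_0(x)=0$. For $k\ge1$, take the first batch of $x$ that starts at or after

$$\max\{t_{k-1}(y):y\in\mathcal G_x\times\mathcal A\},$$

and let $t_k(x)$ be one plus its last time.

**Lemma 3.** *On the event of Lemma 1, if $T_0\ge C\iota^4(KB/\mu_{\min}+t_{\rm hit})$, then $t_K(x)\le T_0$ for every $x$.*

The next lemma is deterministic, which lets the value function change during a batch. Write $\preceq$ for stochastic order.

**Lemma 4.** *Let $Y^-,Y^+\ge0$ be finitely valued, with $\Pr(Y^-=0)\ge1/m$. If the empirical law $\widehat Y$ of every block satisfies $Y^-\preceq\widehat Y\preceq Y^+$, then Backup returns*

$$\rho(Y^-)-\alpha\le\widehat\rho\le\rho(Y^+).$$

The last lemma supplies such bounds at small Hellinger cost.

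**Lemma 5.** *Let $\kappa\in(0,1)$ and $\psi(p)=\min\{1,p+\kappa\sqrt{p(1-p)}+\kappa^2\}$. If $X$ is finitely valued in $[z_0,z_1]$, there are finitely valued $X^\pm$ in $[z_0,z_1]$ such that*

$$\Pr(X^-\le v)=\psi(\Pr(X\le v)),\qquad\Pr(X^+\ge v)=\psi(\Pr(X\ge v))\qquad(v\in[z_0,z_1]),$$

*and $\mathrm{Hel}^2(X^\pm,X)\le\kappa^2(8+2\log\kappa^{-2})$.*

### 5.3 Proof of Theorem 1

Put $B=Jm$, $K=\lceil H\log(1/\alpha)\rceil$, $\zeta=2H\alpha$ and $\kappa^2=4\iota/m$. The condition on $T$ gives $m\le T$ and $KB\lesssim\iota^4HN_f(\alpha)$. There are $O(\iota)$ stages, so each is long enough for Lemma 3.

**Step 1: concentration.** Consider the empirical law $\widehat P$ of any of the first $T$ blocks of successors of $x$ in a stage. Let $E$ be a sublevel set of $V^\star$ or the complement of $\mathcal G_x$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,

$$|\widehat P(E)-P_x(E)|\le\sqrt{\frac{2P_x(E)(1-P_x(E))\iota}{m}}+\frac\iota m.\tag{5}$$

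By the choice of $\iota$, all these bounds and Lemma 1 hold in all stages with probability at least $1-\delta$. We work on this event. In particular, $\widehat P(\mathcal G_x^c)\le3\iota/m$.

Let $X=V^\star(s')$ with $s'\sim P_x$, and take $X^\pm$ from Lemma 5 on $[z^\star,H]$. Let $W^-$ and $W^+$ equal $V^\star$ on $\mathcal G_x$, and equal $z^\star$ and $H$ respectively elsewhere. By (5), under $\widehat P$,

$$X^-\preceq W^-,\qquad W^+\preceq X^+.\tag{6}$$

Also $\mathrm{Hel}^2(X^\pm,X)\le16\iota^2/m\le1/N_f(\alpha)$. Shifting by $z^\star$ and scaling by $H$ gives

$$|\rho_{z^\star}(X^\pm)-\rho_{z^\star}(X)|\le H\alpha.\tag{7}$$

**Step 2: one update.** Let $d=|z-z^\star|$ and $e\ge d$. Suppose that, throughout a batch of $x$, the current $V$ is within $e$ of $V^\star$ on $\mathcal G_x$. Every value read in this batch then satisfies

$$(W^-(s')-e-z)_+\le(V(s')-z)_+\le(W^+(s')+e-z)_+.$$

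Outside $\mathcal G_x$, this holds because $z^\star-e\le z$ and $V\le H$.

Set $Y^\pm=(X^\pm\pm e-z)_+/H$. Since $X^-$ has an atom of mass at least $\kappa^2$ at $z^\star$, we have $\Pr(Y^-=0)\ge1/m$. By (6), Lemma 4 applies and gives

$$\rho_z(X^--e)-H\alpha\le z+H\widehat\rho\le\rho_z(X^++e).$$

By (2) and (7), $z+H\widehat\rho$ is within $e+\zeta$ of $\rho_{z^\star}(X)$. By (3), the updated entry satisfies

$$|Q(x)-Q^\star(x)|\le\gamma e+\zeta.\tag{8}$$

**Step 3: one stage.** Define $e_0=H$ and $e_k=\gamma\max\{e_{k-1},d\}+\zeta$. We claim that $|Q(x)-Q^\star(x)|\le e_k$ at all times in the stage from $t_k(x)$ on.

This is clear for $k=0$. For $k\ge1$, the current entry comes from a batch that started no earlier than $t_{k-1}(y)$ for every $y\in\mathcal G_x\times\mathcal A$. The induction hypothesis and (8) prove the claim.

Let $\bar d=\max\{d,H\zeta\}$. Since $\gamma\bar d+\zeta\le\bar d$, induction gives $e_k\le\bar d+\gamma^kH$. By Lemma 3, the table at the end of the stage satisfies

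$$\|Q-Q^\star\|_\infty\le e_K\le\gamma\bar d+\zeta+\gamma^KH\le\gamma\bar d+2\zeta.\tag{9}$$

**Step 4: the floor.** If $d>2H\zeta$, the right side of (9) is less than $d$. Then $|\min_sV(s)-z^\star|<|z-z^\star|$, so $\min_sV(s)-z$ has the sign of $z^\star-z$. Every bisection step therefore preserves

$$z_{\rm L}-2H\zeta\le z^\star\le z_{\rm R}+2H\zeta.$$

In the last stage, $d\le H\alpha+2H\zeta\le3H\zeta$. By (9), the final error is at most $3\gamma H\zeta+2\zeta\le3H\zeta=\varepsilon$. ∎

## 6 Discussions

For divergence balls, a model-free learner pays for a slow trajectory essentially once. The Bellman equation depends on nominal successors and one global number, and the trajectory traverses all the relevant dependency paths within polylogarithmically many hitting times. A Wasserstein adversary can link regions between which the trajectory rarely moves, and low-memory learning then becomes polynomially slower.

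Two questions remain open. For general $f$ we do not prove that the first term of Theorem 1 is optimal, and for $\chi^2$ balls with $\sigma\gtrsim1$ it exceeds the simulator lower bound by a factor $H$. We also do not know whether the exponent $1/3$ in Theorem 3 is sharp.

## Appendix A. Proof of key lemmas

We use three standard facts about irreducible chains (Aldous and Fill, 2002, Chapter 2). The mean return time to $x$ is $1/\mu(x)$. An excursion from $x$ visits $y$ on average $\mu(y)/\mu(x)$ times. Finally,

$$\mathbb E_w\#\{t<T_x:x_t=y\}=\mu(y)\big[\mathrm{hit}(w,x)+\mathrm{hit}(x,y)-\mathrm{hit}(w,y)\big].\tag{10}$$

### A.1 Proof of Lemma 1

**Comparing two pairs.** Fix $x\ne y$. Let $Y$ be the number of visits to $y$ during an excursion from $x$, divided by $\mu(y)$. Given at least one visit, the number of visits is geometric, with mean $\mu(y)R(x,y)$ by (10). Hence

$$\mathbb EY=1/\mu(x),\qquad\mathbb EY^2\le2R(x,y)/\mu(x).$$

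Fix a starting time and $j\le T$, and consider the first $j$ complete excursions from $x$ after that time. A sum of $j$ nonnegative i.i.d. variables falls more than $\sqrt{2j\iota\,\mathbb EY^2}$ below its mean with probability at most $e^{-\iota}$ (Maurer, 2003). So, with $l=j/\mu(x)$,

$$\sum_{i\le j}Y_i\ge l-2\sqrt{\iota R(x,y)l},\qquad\text{and hence}\qquad\sqrt l\le\Big(\sum_{i\le j}Y_i\Big)^{1/2}+2\sqrt{\iota R(x,y)}.$$

Take a union bound over $x,y,j$ and the starting time. An interval with $j+1$ visits to $x$ contains $j$ complete excursions, and $1/\mu(x)\le R(x,y)$. Thus, for all intervals $I\subseteq[0,T_0)$ and all $x,y$,

$$\sqrt{L_I(x)}\le\sqrt{L_I(y)}+3\sqrt{\iota R(x,y)}.\tag{11}$$

**Chaining.** The rest is deterministic. Repeat $y_K$ and add empty intervals until $K$ is a power of two. Let $D=\sum_kR(y_k,y_{k-1})$. For a dyadic block $\mathcal B$ of indices, let $I_{\mathcal B}$ be the union of its intervals and $y_{\mathcal B}$ its first pair. Put

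$$a_j=\Big(\sum_{|\mathcal B|=2^j}L_{I_{\mathcal B}}(y_{\mathcal B})\Big)^{1/2}.$$

If $\mathcal B$ has halves $\mathcal B'$ and $\mathcal B''$, then

$$L_{I_{\mathcal B}}(y_{\mathcal B})=L_{I_{\mathcal B'}}(y_{\mathcal B'})+L_{I_{\mathcal B''}}(y_{\mathcal B'}).$$

Apply (11) to the last term. Minkowski's inequality and the triangle inequality for $R$ give

$$a_{j+1}\le a_j+3\Big(\iota\sum_{|\mathcal B|=2^{j+1}}R(y_{\mathcal B'},y_{\mathcal B''})\Big)^{1/2}\le a_j+3\sqrt{\iota D}.$$

Since $\sum_y\mu(y)L_{[0,T_0)}(y)=T_0$, some pair has local time at least $T_0$. By (11), $a_{\log_2K}\ge\sqrt{T_0}-3\sqrt{2\iota t_{\rm hit}}$. Summing over $j$ gives the claimed bound on $a_0$. ∎

### A.2 Proof of Lemma 2

Define

$$\Phi(y)=\mathbb E_\mu T_y\in[0,t_{\rm hit}],\qquad\mathsf c(x,y)=R(x,y)+\Phi(x)-\Phi(y).$$

Averaging (10) over $w\sim\mu$ shows that

$$\mathsf c(x,y)=\mathrm{hit}(y,x)+\frac{\mathbb E_\mu\#\{t<T_x:x_t=y\}}{\mu(y)}\ge0.$$

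Fix $x$ and let $\beta(y)=\mu(x)\mathsf P(x,y)/\mu(y)$. In stationarity, this is the probability that the previous pair was $x$, given that the current pair is $y$. The return-time formula gives

$$\sum_y\mathsf P(x,y)\,\mathsf c(x,y)\le\frac{1+\mathbb E_\mu Z}{\mu(x)},\qquad Z=\sum_{t<T_x}\beta(x_t).\tag{12}$$

**Bounding $Z$ by time reversal.** Fix $t\ge0$. Integrate out $x_0$ given the later pairs, then $x_1$, and so on. Since $(1-\beta)e^\beta\le1$,

$$\mathbb E_\mu\prod_{i=1}^t\mathbf 1\{x_{i-1}\ne x\}\,e^{\beta(x_i)}\le1.$$

Therefore $\mathbb E_\mu[\mathbf 1\{T_x=t\}e^{Z-1}]\le1$ for each $t$, and so $\mathbb E_\mu[e^{Z-1}/(1+T_x)^2]\le2$. Two applications of Jensen's inequality give

$$\mathbb E_\mu Z\le2+2\log t_{\rm hit}.\tag{13}$$

**Changing the action.** Fix a state $s$. Let $u(a)$ be the mean time to return to $s$ from $(s,a)$. Let $v(a)$ be the mean time to hit $(s,a)$ from $s$ with a freshly drawn action. Then $u(a)+v(a)=1/\mu(s,a)$, and $\mathrm{hit}((s,a),(s,a'))=u(a)+v(a')$ for $a\ne a'$.

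So two pairs $y,y'$ with the same state have $R(y,y')\le2/\mu_{\min}$. Since $|\Phi(y)-\Phi(y')|\le R(y,y')$, it follows that $\mathsf c(x,y')\le\mathsf c(x,y)+4/\mu_{\min}$. With (12) and (13), this gives

$$\mathbb E_{s'\sim P_x}\max_{a'}\mathsf c(x,(s',a'))\le\frac{7+2\log t_{\rm hit}}{\mu_{\min}}.$$

Let $\mathcal G_x$ contain the states where this maximum is at most $B$ times the right side. Markov's inequality gives $P_x(\mathcal G_x)\ge1-1/B$. The length bound follows from

$$\sum_{k=2}^KR(y_k,y_{k-1})=\sum_{k=2}^K\mathsf c(y_k,y_{k-1})+\Phi(y_1)-\Phi(y_K).\qquad∎$$

### A.3 Proof of Lemma 3

Suppose $t_K(x)>T_0$. Put $y_K=x$, and recursively let $y_{k-1}$ maximize $t_{k-1}$ over $\mathcal G_{y_k}\times\mathcal A$. The intervals

$$I_k=[t_{k-1}(y_{k-1}),\,t_k(y_k))\cap[0,T_0)$$

partition $[0,T_0)$. Each $I_k$ contains at most one incomplete and one complete batch of $y_k$, so $\sum_kL_{I_k}(y_k)\le2KB/\mu_{\min}$.

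The hypothesis implies $K,t_{\rm hit}\le T$, so their logarithms are $O(\iota)$. Lemmas 1 and 2 then give $T_0\lesssim\iota^4(KB/\mu_{\min}+t_{\rm hit})$. This is a contradiction when $C$ is large. ∎

### A.4 Proof of Lemma 4

Let $G_i(\theta)$ be the average of $g_\theta$ over block $i$, and let $\theta_i$ be the center used in that block. Since $g_\theta$ is nondecreasing, every recorded value satisfies $G_i(\theta_i)\le\mathbb Eg_{\theta_i}(Y^+)\le\rho(Y^+)$. As $\rho(Y^+)\ge0$, this proves the upper bound.

For the lower bound, use (4) to choose $\theta^*\in\Omega$ with $\mathbb Eg_{\theta^*}(Y^-)\ge\rho(Y^-)-\alpha/2>-1$. We have $g_{\theta^*}(Y^-)\le1$ and $\Pr(Y^-=0)\ge1/m$. Hence $g_{\theta^*}(0)>-2m$, that is, $\theta^*\in\Theta$.

Put $\vartheta=\alpha/(6m)$ and $\Theta'=(1-\vartheta)\theta^*+\vartheta\Theta\subseteq\Theta$. Each cut multiplies the area of the ellipse by $4/(3\sqrt3)<e^{-1/4}$. Since $4e^{-J/4}<\vartheta^2$, some $\theta'\in\Theta'$ is cut away, say in block $i$. Cuts at centers outside $\Theta$ remove no point of $\Theta$, so $\theta_i\in\Theta$.

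On $\Theta$ we have $-2m<G_i\le1$. Concavity therefore gives

$$G_i(\theta_i)\ge G_i(\theta')\ge G_i(\theta^*)-3m\vartheta\ge\mathbb Eg_{\theta^*}(Y^-)-\alpha/2\ge\rho(Y^-)-\alpha.\qquad∎$$

### A.5 Proof of Lemma 5

The function $\psi$ is concave and is maximal at $1$, so it is the distribution function of a law on $[0,1]$. This law has an atom $\kappa^2$ at $0$. Its density vanishes on a final interval whose length $y$ satisfies $y\le\kappa\sqrt y+\kappa^2$, so $y\le3\kappa^2$. Elsewhere, $|\psi'(p)-1|\le\kappa/\sqrt{\min\{p,1-p\}}$.

Since $(\sqrt w-1)^2\le\min\{|w-1|,|w-1|^2\}$, the squared Hellinger distance to the uniform law is at most

$$4\kappa^2+2\int_0^1\min\{\kappa/\sqrt p,\ \kappa^2/p\}\,dp=\kappa^2(8+2\log\kappa^{-2}).$$

Push both laws forward by $p\mapsto\min\{v\in[z_0,z_1]:\Pr(X\le v)\ge p\}$. This produces $X^-$ and $X$ and cannot increase the distance. Reflection gives $X^+$. ∎

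## Appendix B. Proof of Proposition 1

We use the fact that TV distance is at most $\mathrm{Hel}$.

**Finiteness.** Fix $\vartheta\in(0,1)$ and $\theta_0=(-1,1)\in\Omega$. If $\theta$ is $\vartheta$-optimal in (4) for some $X\in[0,1]$, then $g_\theta(1)\ge-1$. Such $\theta$ form a bounded set, by the argument used for $\Theta$.

The points $(1-\vartheta)\theta+\vartheta\theta_0$ therefore lie in a compact subset of $\Omega$, on which $|g|\le B_\vartheta$ for all $v\in[0,1]$ and some finite $B_\vartheta$. Concavity and (4) give

$$\rho(X')\ge\rho(X)-\vartheta\big(2+|g_{\theta_0}(0)|\big)-2B_\vartheta\,\mathrm{Hel}(X,X').$$

Choose $\vartheta$ small and then the distance small.

**TV and $\chi^2$.** Write $X_\tau=\min\{X,\tau\}$. The dual formulas (Iyengar, 2005) are

$$\max_{\tau\in[0,1]}\{\mathbb EX_\tau-\sigma\tau\}\qquad\text{and}\qquad\max_{\tau\in[0,1]}\{\mathbb EX_\tau-\sqrt{\sigma\,\mathrm{Var}X_\tau}\}.$$

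The mean is $1$-Lipschitz in $\mathrm{Hel}$. So is the standard deviation $\min_{u\in[0,1]}\|X_\tau-u\|_2$, by the triangle inequality.

**Hellinger.** Square roots of laws are unit vectors. Move the square root of a law feasible for $X$ along the great circle toward the square root of the law of $X'$. It becomes feasible for $X'$ after moving Euclidean distance at most $\mathrm{Hel}(X,X')$, and its mean changes by at most that amount.

**KL.** Here $\rho(X)=\sup_{\lambda>0}\{-\lambda\log\mathbb Ee^{-X/\lambda}-\lambda\sigma\}$. The first term is nondecreasing in $\lambda$, so restricting to $\lambda\ge\alpha/(2\sigma)$ costs at most $\alpha/2$. On this range the objective is Lipschitz in TV distance, with constant $\lambda(e^{1/\lambda}-1)\le e^{2\sigma/\alpha}$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Reduction and algorithm

Put $\beta=\gamma(1-\sigma)$, so that $h=1/(1-\beta)$ and $\sigma h\le1$. Let $\phi_\tau(v)=\min\{v,\tau\}-\sigma\tau$ and

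$$\mathcal F_x(V)=\max_\tau P_x\phi_\tau(V)=\min\{qV:\ 0\le q\le P_x,\ \|q\|_1=1-\sigma\}.\tag{14}$$

The equality is linear programming duality. The TV adversary moves the top $\sigma$ of the mass to a minimizer of $V$ (Jiao and Li, 2026, Lemma 1). Its expectation is thus $\mathcal F_x(V)+\sigma\min_sV(s)$.

Let $\bar Q\in[0,h]^{SA}$ be the fixed point of the $\beta$-contraction $Q\mapsto r+\gamma\mathcal F(V)$. Substitution shows that

$$Q^\star=\bar Q+\gamma\sigma H\min_s\bar V(s).\tag{15}$$

Since $1+\gamma\sigma H=H/h$, it suffices to estimate $\bar Q$ within $\varepsilon h/H$.

**Algorithm 3.** Start with $Q^\circ=0$ and $b=h$. Run $\lceil\log_2(H/\varepsilon)\rceil$ epochs of two stages each, with all stages of equal length. In each epoch use

$$N=\lceil C\iota(h^3/b^2+h^2)\rceil,\qquad m=\lceil C\iota h^2\rceil,\qquad J=\lceil\log_2(Ch)\rceil.$$

*Reference stage.* Each pair $x$ runs a threshold bisection like that of Jiao and Li, starting from $[-1,h]$. At each midpoint $\tau$ it uses $N$ new visits. It keeps the right half if the empirical frequency of $V^\circ(s')>\tau$ is at least $\sigma$, and the left half otherwise. Once the interval has length at most $b$, let $\tau_x$ be its right endpoint. Let $G_x$ be the average of $\phi_{\tau_x}(V^\circ(s'))$ over $N$ further visits.

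*Update stage.* Start from $Q=Q^\circ$. In each batch of $J$ blocks of $m$ visits, the pair $x$ bisects $[\tau_x-7b,\tau_x+7b]$. At each midpoint $\tau$, it averages over one block the two quantities

$$\phi_\tau(V(s'))-\phi_{\tau_x}(V^\circ(s'))\qquad\text{and}\qquad\mathbf 1\{V(s')>\tau\}-\sigma,$$

using the current $V$. It keeps the right half if the second average is nonnegative, and the left half otherwise. At the end of the batch, let $\widehat D$ be the largest of the first averages. Set $Q(x)$ to $r(x)+\gamma(G_x+\widehat D)$, clipped to $[Q^\circ(x)-2b,Q^\circ(x)+2b]$.

After the epoch, clip $Q$ to $[0,h]$, call the result $Q^\circ$, and halve $b$. At the end, output (15) with $Q^\circ$ in place of $\bar Q$.

### C.2 Analysis of one epoch

Assume $\|Q^\circ-\bar Q\|_\infty\le b$. We show that the epoch halves this bound.

Every epoch has $\varepsilon h/H\le b\le h$. The condition on $T$ therefore lets us apply Lemma 3 in both stages. In the reference stage we take $K=1$ and one batch of $O(\iota N)$ visits, so every pair finishes. In the update stage we take $K=\lceil4h\rceil$ and $B=Jm$. As in Section 5.3, a union bound covers all concentration events below with total failure probability at most $\delta$.

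**Step 1: the reference estimates.** Apply Bernstein's inequality to the level sets of $V^\circ$. This gives

$$P_x(V^\circ>\tau_x-b)\ge\sigma-\kappa,\qquad P_x(V^\circ>\tau_x)\le\sigma+\kappa,\tag{16}$$

with $\kappa\lesssim\sqrt{\sigma\iota/N}+\iota/N$. Thus $\kappa\le cb/h^2$, where $c$ is as small as we wish when $C$ is large.

Let $\xi(x)=G_x-P_x\phi_{\tau_x}(V^\circ)$. The averaged variable has range at most $h$ and variance at most $2\mathrm{Var}_{P_x}(\bar V)+2b^2$. Put $\omega=b/(20h^2)$. Bernstein's inequality and the AM–GM inequality give

$$|\xi(x)|\le\omega\mathrm{Var}_{P_x}(\bar V)+\frac{\iota}{\omega N}+2b\sqrt{\frac\iota N}+\frac{h\iota}N\le\omega\big(\mathrm{Var}_{P_x}(\bar V)+h\big).\tag{17}$$

**Step 2: the perturbed fixed point.** Let $\widetilde Q=r+\gamma(\xi+\mathcal F(\widetilde V))$. We show that $\|\widetilde Q-\bar Q\|_\infty\le b/4$.

Take any $q$ feasible in (14). The measure $P_x-\gamma q$ is nonnegative and has mass $1/h$, so $P_x\bar V^2\le\gamma q\bar V^2+h$. Also $P_x\bar V\ge(\bar Q(x)-1)_+$. Hence

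$$\mathrm{Var}_{P_x}(\bar V)\le\gamma q\bar V^2-\bar Q(x)^2+3h.$$

Let $U(v)=\omega(5h^2-v^2)$. Combining the last display with (17) gives

$$|\xi(x)|+\gamma\,qU(\bar V)\le U(\bar Q(x)).$$

Both maps $v\mapsto v\pm U(v)$ are increasing on $[0,h]$, so they commute with maximization over actions. By (14), $\bar Q+U(\bar Q)$ is then a supersolution and $\bar Q-U(\bar Q)$ a subsolution of the monotone contraction defining $\widetilde Q$. Thus $\|\widetilde Q-\bar Q\|_\infty\le5\omega h^2=b/4$.

In particular $\|\widetilde Q-Q^\circ\|_\infty\le2b$. So clipping never increases the distance to $\widetilde Q$, and the table stays within $4b$ of $\widetilde Q$.

**Step 3: a good threshold in the window.** The concave function $\tau\mapsto P_x\phi_\tau(\widetilde V)$ has right derivative $P_x(\widetilde V>\tau)-\sigma$. By (16), this is at least $-\kappa$ for $\tau\le\tau_x-3b$ and at most $\kappa$ for $\tau\ge\tau_x+2b$. A maximizer lies in $[-h,2h]$, which contains the range of $\widetilde V$. Therefore some $\tau^*\in[\tau_x-3b,\tau_x+2b]$ satisfies

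$$P_x\phi_{\tau^*}(\widetilde V)\ge\mathcal F_x(\widetilde V)-3h\kappa.\tag{18}$$

**Step 4: the update stage.** Condition on the reference stage, so that $\widetilde V$ is fixed. For every block we have $\widehat P(\mathcal G_x^c)\le3\iota/m$ and

$$\sup_{|\tau-\tau_x|\le11b}\big|(\widehat P-P_x)\big(\phi_\tau(\widetilde V)-\phi_{\tau_x}(V^\circ)\big)\big|\lesssim b\sqrt{\iota/m}.\tag{19}$$

For (19), apply Hoeffding's inequality at $\tau=\tau_x$, and apply it to the level sets of $\widetilde V$ to bound the derivative in $\tau$.

Suppose that throughout a batch, $V$ is within $e\le4b$ of $\widetilde V$ on $\mathcal G_x$. The function $\phi_\tau$ is nondecreasing and $1$-Lipschitz, and $\phi_{\tau+e}(v+e)=\phi_\tau(v)+(1-\sigma)e$. So, up to an error $4b\,\mathbf 1\{s'\notin\mathcal G_x\}$,

$$\phi_{\tau+e}(\widetilde V(s'))-(1-\sigma)e\le\phi_\tau(V(s'))\le\phi_{\tau-e}(\widetilde V(s'))+(1-\sigma)e.\tag{20}$$

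Let $D_i(\tau)$ be the first average in block $i$, viewed as a function of $\tau$. It is concave and $1$-Lipschitz, and the second average is a supergradient. The point $\tau^*-e$ lies in the initial window. Either it is discarded in some block, whose recorded value is then at least $D_i(\tau^*-e)$, or it is within $14b2^{-J}$ of the last midpoint. Hence

$$\widehat D\ge\min_iD_i(\tau^*-e)-14b2^{-J}.$$

Combine this with (18)–(20) for a lower bound, and use (14), (19) and (20) for an upper bound. For large $C$,

$$\big|G_x+\widehat D-\xi(x)-\mathcal F_x(\widetilde V)\big|\le(1-\sigma)e+\frac b{8h}.$$

The new entry is therefore within $\beta e+b/(8h)$ of $\widetilde Q(x)$. The induction of Section 5.3, Step 3, bounds the final distance to $\widetilde Q$ by $4b\beta^K+b/8\le b/4$. With Step 2, the distance to $\bar Q$ is at most $b/2$. ∎

## Appendix D. Proof of Proposition 2

Take one action and states $0,1,2$ with rewards $0,1,1$. Start at state $2$. Apart from self-loops, the transitions are

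$$P(1|0)=\sigma+\frac\theta h,\qquad P(0|1)=\frac1{4h},\qquad P(2|1)=\frac1{ut},\qquad P(1|2)=\frac1t,$$

where $\theta\in[1/8,1/4]$. Detailed balance gives $\mu(2)\asymp1$ and $\mu(0)\asymp\mu(1)\asymp u$. The commute times across the two edges are of order $h/u$ and $t$. Since $\mathrm{hit}(2,1)=t$, we get $t_{\rm hit}\asymp t$.

State $0$ minimizes $V^\star$. Indeed, a minimizer with reward $1$ would have value $H$, while $V^\star(0)\le\gamma H$. Put $g=V^\star(0)/H$ and $D=V^\star-V^\star(0)$. The Bellman equation becomes

$$g=\gamma\theta D(1)/h,\qquad D(s)=1-g+\gamma\mathcal F_s(D)\quad(s=1,2).$$

By homogeneity, $D(1)=(1-g)d$ for some $d\le h$ that does not depend on $\theta$. The self-loop at state $1$ gives $d\ge1+\gamma(1-\sigma-\frac1{2h})d$, so $d\ge2h/3$. Hence

$$g=\frac{a\theta}{1+a\theta},\qquad a=\frac{\gamma d}h\in[1/3,1],$$

and $dg/d\theta\ge1/7$. The choices $\theta=1/8$ and $\theta=1/8+15\varepsilon/H$ give values of $V^\star(0)$ more than $2\varepsilon$ apart. A successful learner thus needs the two trajectory laws to be at TV distance at least $1/2$.

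The trajectories agree until they leave state $2$, so $T\ge t/2$. The expected number of visits to state $0$ is at most $T\mu(0)/\mu(2)\lesssim Tu$. Each visit contributes $O(\varepsilon^2/(H^2h))$ to the KL divergence. Pinsker's inequality gives $T\gtrsim H^2h/(u\varepsilon^2)$. ∎

## Appendix E. Proof of Theorem 3

Put $n=2^\ell$. Given maps $\Gamma_1,\dots,\Gamma_K$ from $\{0,1\}^{2\ell}$ to itself, define pointers $p_0=0$ and $p_k=\Gamma_k(p_{k-1})$.

### E.1 Pointer chasing

**Lemma 6.** *Let the maps be independent and uniformly random. Alice holds the odd maps and Bob holds the even maps. They deterministically exchange $K-1$ alternating messages of $M$ bits, with Bob first. Any function of these messages equals $p_K$ with probability at most $(2+2K(M+2\ell))/n^2$.*

*Proof.* For a law $\nu$ on pointers, put $\Psi(\nu)=\sum_w(\nu(w)-2/n^2)_+\in[0,1]$. For every $[0,1]$-valued function $\varphi$,

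$$\sum_w\nu(w)\varphi(w)\le\Psi(\nu)+\frac2{n^2}\sum_w\varphi(w).\tag{21}$$

Also $\Psi(\nu)\le\mathrm{KL}(\nu\|\text{uniform})$, because $(t-2)_+\le t\log t-t+1$.

Let $Z_k$ consist of the first $k$ messages and $p_1,\dots,p_k$. Let $Y_k$ consist of $Z_{k-1}$ and message $k$. Each revealed item is a function of one player's input and earlier items. The two inputs therefore stay conditionally independent.

Given $Z_{k-1}$, the pointer $p_k$ is determined by one player, while the other player sends message $k$ and holds $\Gamma_{k+1}$. So, given $Y_k$, the pointer $p_k$ has the same law as given $Z_{k-1}$, and it is independent of $\Gamma_{k+1}$.

Set $\psi_k=\mathbb E\,\Psi(\mathrm{law}(p_{k+1}\mid Z_k))$, so that $\psi_0=0$. Apply (21) with $\varphi(w)=\Psi(\mathrm{law}(\Gamma_{k+1}(w)\mid Y_k))$ to get

$$\psi_k\le\psi_{k-1}+\frac2{n^2}\sum_wI\big(\Gamma_{k+1}(w);Y_k\big).$$

All entries of all maps are independent, and each $Y_k$ is a function of $Z_{K-1}$. The mutual informations, summed over $k$ and $w$, are therefore at most the entropy of $Z_{K-1}$, which is at most $K(M+2\ell)$. Applying (21) to the indicator of the guess finishes the proof. ∎

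### E.2 An ideal game

A *claim* $(k,j,\beta)$ asserts that bit $j$ of $p_k$ equals $\beta$. Here $0\le k\le K$, $1\le j\le2\ell$ and $\beta\in\{0,1\}$. Each claim has a root state. There are also two absorbing sinks, one for each parity of $k$. A root of level $0$ pays $1$ if its claim is true and then moves to the even sink.

Some states are *checkpoints*, each labeled by a claim. A checkpoint has its own *twin* state, which moves to the root of that claim. Whenever a transition enters a checkpoint, the adversary may redirect it to the twin.

For $k\ge1$, the claim $(k,j,\beta)$ has its own copy of the following states.

1. **Spelling states** are the strings $u$ of length at most $\ell$, with the empty string as the root. If $|u|<\ell$, action $a$ appends the bit $a$. A string of length $i\ge1$ is a checkpoint for $(k-1,i,u_i)$.
2. **Offer states** are the strings $w$ of length $\ell$. From a spelling state with $|u|=\ell$, a uniform $w$ is drawn. The next state is the offer $w$ if bit $j$ of $\Gamma_k(u,w)$ is $\beta$, and the root otherwise. At an offer, action $0$ returns to the root and action $1$ moves to the checking state $w$.
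3. **Checking states** are the nonempty strings $w$ of length $i\le\ell$. Such a state is a checkpoint for $(k-1,\ell+i,w_i)$. If $i>1$, it moves on by deleting its last bit. If $i=1$, it pays $1$ and moves to the sink of parity $k$.

All other rewards are zero. Counting twins, $S=4\ell K(9n-7)+4\ell+2\in[H/2,H]$. Let $Q^{\rm id}$ be the discounted optimal Q-function of this game. At most one reward is ever collected, so $0\le Q^{\rm id}\le1$.

**False claims have value $0$.** Use induction on $k$. To collect the reward within a copy, the agent must pass the checkpoints for all bits of some $(u,w)$ such that bit $j$ of $\Gamma_k(u,w)$ is $\beta$. If the claim is false, then $(u,w)\ne p_{k-1}$. One of these checkpoints therefore carries a false claim, and the adversary redirects there.

**True claims have value at least $11/12$.** The agent spells the first half of $p_{k-1}$ and accepts only its second half. It meets only true checkpoints, so it can be redirected only to true claims. An attempt takes at most $2\ell+2$ steps and draws the correct half with probability $1/n$. The expected time to the reward, over all levels, is at most $3Kn\ell=H/12$. Now use $\gamma^t\ge1-t/H$.

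### E.3 The robust MDP

Assign the states of level $k$ to the *side* given by the parity of $k$. Each twin instead belongs to the side of the root it leads to, and each sink to the side of its parity. Then only the adversary's redirections change sides.

Put $\sigma=1/(32H)$. Each checkpoint is at distance $\sigma$ from its twin, and all other distinct states are at distance $1$. The radius of the Wasserstein ball is $\sigma$. From every pair, the nominal kernel does the following:

- With probability $1/\Lambda$, it moves to a uniform state on the other side.
- With probability $\sigma$, it moves to a uniform state on the same side.
- Otherwise, it follows the transition of Section E.2.

The Wasserstein adversary can afford every redirection between twins, and it can move at most mass $\sigma$ in any other way. So the two Bellman operators differ at $Q^{\rm id}$ by at most $2\sigma+1/\Lambda\le3\sigma$. By contraction,

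$$\|Q^\star-Q^{\rm id}\|_\infty\le3\sigma H=3/32.\tag{22}$$

A $\frac14$-accurate table therefore decides every claim, and so determines $p_K$.

Each side has stationary mass $1/2$. From any pair, each pair on the same side is reached in one step with probability at least $\sigma/(2S)\ge1/(64H^2)\ge1/\Lambda$. Sides change with probability $1/\Lambda$ per step. Hence $\mu_{\min}\ge1/(128H^2)$ and $t_{\rm hit}\asymp\Lambda$.

### E.4 The two bounds

**Plug-in estimation.** With probability at least $0.9$, a trajectory of length $C\Lambda$ spends at least $\Lambda$ steps on each side and visits every pair $\Omega(\Lambda/H^2)=\Omega(H^5)$ times. With overall probability at least $3/4$, all empirical rows are then within TV distance $\sigma$ of the truth. The argument for (22) puts the plug-in solution within $4/32$ of $Q^{\rm id}$, and hence within $7/32$ of $Q^\star$.

**Bounded memory.** For small $c$, the hypothesis gives $M\le n^2/(16K)$. The conditions on $\ell$ and $K$ give $2\ell\le n^2/(16K)$. Suppose $T\le(K-1)\Lambda/8$. Draw the maps uniformly and start at the even sink.

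Alice and Bob simulate the learner. They share all randomness, including the times of the side changes and the states at which they land, which are independent of the maps. Bob can simulate the even side from his maps, and Alice can simulate the odd side from hers. At each side change, and at time $T$, the active player sends the learner's memory.

By Markov's inequality, with probability at least $7/8$ there are at most $K-2$ side changes, and hence at most $K-1$ messages. Condition on such randomness, pad the protocol if necessary, and apply Lemma 6. The learner determines $p_K$ with probability at most

$$\frac18+\frac2{n^2}+\frac14<\frac34.$$

A successful learner therefore needs $T>(K-1)\Lambda/8\gtrsim K\,t_{\rm hit}$. ∎
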